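# The value of initial information on a default barrier: sharp bounds under a short-selling limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insider knows from time 0 the random barrier that triggers a counterparty's default, at which a risky asset loses a fraction $\gamma$ of its value. If short sales are limited to $\delta$ times wealth, she can multiply her wealth by $M=1+\delta\gamma$ at the default. We ask by what factor her capital must be raised, in the worst market, if she is told nothing until the instant of default. In our main model the barrier is independent of the default-free market, $\gamma$ is constant, and the default changes neither the drift, the volatility nor the limit. For power utilities we compute the factor exactly. Its supremum over all exponents is $M\log M/(M-1)$. For general utilities there is a gap. If marginal utility satisfies a doubling condition, the factor is $O(\log M)$ and we determine it up to constants. Otherwise it equals $M$. Under boundedness assumptions, the logarithmic bound for power utilities extends to a change of regime at default, a random loss and a dependent barrier.

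## 1 Introduction

The monetary value of private information is usually measured against an uninformed investor. Amendinger, Becherer and Schweizer [1] do this for an initial enlargement of filtration, and Chau, Cosso and Fontana [3] extend the approach to information that creates arbitrage. Such a comparison mixes two advantages: knowing of an event before the price reacts, and knowing of it long in advance. Here we separate them in a model of counterparty risk.

Our starting point is the work of Hillairet and Jiao [9], which builds on the market of Jiao and Pham [10]. A counterparty defaults when an increasing process reaches a random barrier $L$, and the risky asset then drops. They show that an insider who knows $L$ must be subject to a short-selling limit, since her expected wealth is otherwise unbounded. Under this limit they characterize her value for power utility by one backward equation for each value of $L$. Her strategy before default thus depends on the barrier.

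We determine how far this dependence can be removed. The benchmark is a *warned investor*, who has only public information before the default but may change position at the instant it occurs. Both agents can multiply their wealth by the same factor $M$ at default. The insider can also move wealth in advance between the scenarios in which her barrier will be reached and those in which it will not. We call *premium* the smallest factor of initial capital that compensates for this in every market. It lies trivially between $1$ and $M$.

The main results assume an independent barrier, a constant loss and no change of regime at default. Drift, volatility and intensity are general adapted processes. For the utility $x^p/p$ the premium is exactly

$$c_p=\frac{A\big(p/(1-p)\big)}{A(p)},\qquad A(t)=\Big(\frac{M^t-1}{t\log M}\Big)^{1/t}.\tag{1.1}$$

It is at most $1+\log M$, and a suitable intensity attains it in any Black–Scholes market with nonnegative drift. For a general utility $U$, the premium is $O(\log M)$ when $U'(z)/U'(2z)$ is bounded. For every other utility, including the exponential one, it is exactly $M$. No utility has an intermediate growth rate such as $\sqrt M$.

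Both types of information have been studied before. Ernst and Rogers [7] and Ernst and Mostovyi [6] consider an agent who knows the date of the next price jump. Bank and Körber [2] consider signals received at the instant of a jump, and our warned investor is of this type. These works evaluate an information flow in a given market. The value of resolving a risk early is also an old theme in economics [13]. We know of no earlier bound, uniform over markets, between initial and last-instant information on a default.

Two ideas in our upper bounds are borrowed. We use the marginal utility of an optimizer as a pricing kernel, as in Cvitanić and Karatzas [4]. We also imitate a better-informed agent by mixing her strategies, as in universal coding and universal portfolios [11, 12]. A logarithm of a range of payoffs appears similarly in one-way trading [5].

Section 2 describes the model. Section 3 defines the premium and gives one lemma for upper bounds and one for lower bounds. Section 4 contains the two main theorems. Section 5 returns to the full model of [9], and Section 6 gives numerical values.

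## 2 Default model and information flows

Let $W$ be a Brownian motion on $(\Omega,\mathfrak A,\mathbb P)$, with augmented filtration $\mathbb F$. We fix a horizon $T$, a loss $\gamma\in(0,1)$ and a limit $\delta>0$, and we set $M=1+\delta\gamma$.

• *The default and the asset*

Let $\lambda\ge0$ be $\mathbb F$-predictable, with $\Lambda_t=\int_0^t\lambda_u\,du$ finite. For a random barrier $L>0$, the default time is

$$\tau=\inf\{t\in[0,T]:\Lambda_t\ge L\},\qquad\inf\emptyset=+\infty .$$

The bond has price 1. The following assumption holds until the end of Section 4.

**Assumption 2.1.** *The barrier $L$ is independent of $\mathcal F_T$. The risky asset satisfies*

$$dS_t=S_{t-}\big(\mu_t\,dt+\sigma_t\,dW_t-\gamma\,d\mathbf 1_{\tau\le t}\big),$$

*where $\mu$ and $\sigma>0$ are $\mathbb F$-predictable and, with $\vartheta=\mu/\sigma$, one has $\int_0^T(\sigma_t^2+\vartheta_t^2)\,dt<\infty$ a.s.*

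The law of $L$ is arbitrary. The exponential law gives the Cox model.

• *The two informed agents*

The insider observes $\mathbb G^L$, the initial enlargement of $\mathbb F$ by $L$. By independence, $W$ is a $\mathbb G^L$-Brownian motion. The warned investor uses only $\mathbb F$ strictly before $\tau$. From $\tau$ on he may use $L=\Lambda_\tau$, which the default makes public. His only privilege is to choose the position held at $\tau$ knowing that the default occurs then.

## 3 The two optimization problems

### 3.1 Strategies, wealth and premium

An *insider strategy* is a proportion of wealth $\pi_t=\pi_t(L)$, where $\pi(\cdot)\ge-\delta$ is $\mathcal P(\mathbb F)\otimes\mathcal B(\mathbb R_+)$-measurable, $\int_0^T\pi_t^2\sigma_t^2\,dt<\infty$ a.s., and $\gamma\pi_\tau<1$ on $\{\tau\le T\}$. It is a *warned strategy* if it coincides on $\{t<\tau\}$ with an $\mathbb F$-predictable process. From capital $x>0$, the terminal wealth is

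$$x\,\mathcal E_T(\pi)\,(1-\gamma\pi_\tau\mathbf 1_{\tau\le T}),\qquad
\mathcal E_t(\pi)=\exp\Big(\int_0^t\pi\sigma\,dW+\int_0^t\big(\pi\mu-\tfrac12\pi^2\sigma^2\big)du\Big).$$

The sets $\{t\ge\tau\}=\{\Lambda_t\ge L\}$ and $\{t>\tau\}=\bigcup_{u\in\mathbb Q\cap[0,T]}\{t>u,\ \Lambda_u\ge L\}$ have the measurability required of a strategy. We may therefore reset $\pi_\tau$ to $-\delta$, a position that [9] reaches only by approximation. This leaves $\mathcal E(\pi)$ unchanged and cannot decrease wealth. We always do so, and the terminal wealth becomes $x\,\mathcal E_T(\pi)M^{\mathbf 1_{\tau\le T}}$.

A *utility* is a concave $C^1$ function $U$ on $(0,\infty)$ with $U'>0$. An expectation is $-\infty$ when the negative part is not integrable. We write $V(x)$ and $\underline V(x)$ for the suprema of expected terminal utility over insider and warned strategies. We also put

$$\mathcal X=\Big\{\mathcal E_T(\pi):\pi\ge-\delta\text{ is }\mathbb F\text{-predictable},\ \int_0^T\pi^2\sigma^2dt<\infty\Big\},\qquad u(x)=\sup_{X\in\mathcal X}\mathbb E[U(xX)].$$

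The set $\mathcal X$ contains 1. It is convex, because the proportion held by a mixture of portfolios is a weighted average of their proportions. A *market* is a choice of $(\mu,\sigma,\lambda,L)$ that satisfies Assumption 2.1 and for which $u$ is finite.

**Definition 3.1.** The *premium* $C_U$ is the infimum of the $c\ge1$ such that

$$V(x)\le\underline V(cx)\quad\text{in every market and for every }x>0.\tag{3.1}$$

A warned strategy reveals nothing about $L$ before the default. So $C_U$ is also the largest cost to an insider of keeping her positions uninformative until then.

Let $F=\mathbb P(\tau\le T\mid\mathcal F_T)$, which is the distribution function of $L$ evaluated at $\Lambda_T$. Define

$$M_s=M^{\mathbf 1_{s\le F}},\qquad v(s)=\sup_{X\in\mathcal X}\mathbb E[U(xXM_s)],\qquad s\in[0,1].$$

The function $v$ is nonincreasing, with values in $[u(x),u(Mx)]$. The $s$-quantile of $L$ is at most $\Lambda_T$ if and only if $s\le F$. Conditioning on $L$ and using independence, we obtain

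$$V(x)\le\int_0^1v(s)\,ds,\qquad \underline V(y)\ge\mathbb E\int_0^1U(yXM_s)\,ds\quad(X\in\mathcal X).\tag{3.2}$$

In particular $V(x)\le u(Mx)\le\underline V(Mx)$, so $1\le C_U\le M$.

### 3.2 Mixing the insider's strategies

For upper bounds, we let the warned investor hold the best mixture of finitely many portfolios of the insider.

**Lemma 3.2.** *Fix a market, $x>0$ and $\varepsilon>0$. Let $\eta$ be a bounded positive Borel function on $[0,1]$ with integral $c$. There exist a step function $s\mapsto X^s\in x\mathcal X$ and $Y\in cx\mathcal X$ such that $U(X^sM_s)$ and $U(YM_s)$ are $d\mathbb P\,ds$-integrable and*

$$V(x)\le\mathbb E\int_0^1U(X^sM_s)\,ds+\varepsilon,\tag{3.3}$$

$$\mathbb E\Big[\zeta\int_0^1\eta(s)X^s\,ds\Big]\le\mathbb E[\zeta Y]<\infty,\qquad\text{where }\ \zeta=\int_0^1M_sU'(YM_s)\,ds.\tag{3.4}$$

PROOF: Take $n$ with $(u(Mx)-u(x))/n\le\varepsilon/2$. For $1\le k\le n$, choose $X_k\in\mathcal X$ with

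$$\mathbb E[U(xX_kM_{k/n})]>v(k/n)-\varepsilon/2 .$$

By concavity, this remains true for $(1-\alpha)X_k+\alpha$ when $\alpha>0$ is small. We may thus assume $X_k\ge\alpha$. Put $X^s=xX_k$ for $(k-1)/n<s\le k/n$. Since $M_s$ and $v(s)$ are nonincreasing in $s$, (3.2) gives (3.3).

Let $\mathcal K$ be the convex hull of the $X_k$. For $a>0$ and $X\in\mathcal K$,

$$U(a\alpha)\le U(aX)\le U\big(a(X_1+\dots+X_n)\big),$$

and the right side is integrable because $u(an)<\infty$. By dominated convergence, $\mathbb E\int_0^1U(cxXM_s)\,ds$ is continuous in the weights of $X$. It therefore has a maximizer $\bar X\in\mathcal K$, and we set $Y=cx\bar X$. The inequality $zU'(z)\le2(U(z)-U(z/2))$ shows that $\zeta Y$ is integrable.

Consider the difference quotients of $X\mapsto\int_0^1U(cxXM_s)\,ds$ at $\bar X$ in the direction $X_k-\bar X$. They are integrable and have nonpositive expectation. As the step decreases to 0, they increase to $cx\zeta(X_k-\bar X)$. Monotone convergence gives $c\,\mathbb E[\zeta X^s]\le\mathbb E[\zeta Y]$. Integrating against $\eta(s)\,ds/c$ yields (3.4). □

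### 3.3 Markets with finitely many scenarios

In our examples, the default probability is determined on $[0,T/2]$ and the default can only occur afterwards. Given an $\mathcal F_{T/2}$-measurable $F$ with values in $(0,1)$, we take

$$L\ \text{standard exponential},\qquad\lambda_t=-\tfrac2T\log(1-F)\,\mathbf 1_{t>T/2},\qquad\xi=1-e^{-L}.\tag{3.5}$$

Then $\xi$ is uniform, $\tau>T/2$, and $\{\tau\le T\}=\{\xi\le F\}$. To have a strictly positive intensity with the same $\tau$, one can put $\lambda=2/T$ on $[0,T/2]$ and add 1 to $L$.

From now on, $\phi(z)=zU'(z)$.

**Lemma 3.3.** *For $1\le i\le n$, let $z_i>0$ and $F_i\in(0,1)$, and let $t_i$ be positive step functions on $[0,1]$ with $\sum_it_i\le b$. Put $M_{i,s}=M^{\mathbf 1_{s\le F_i}}$ and*

$$w_i=\frac1{F_i\phi(Mz_i)+(1-F_i)\phi(z_i)},\qquad
\Delta_i=w_i\int_0^1\big[U(t_i(s)z_iM_{i,s})-U(z_iM_{i,s})\big]ds .$$

*If $\sum_i\Delta_i>0$, then $C_U\ge n/b$.*

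PROOF: Let $w=\sum w_i$, $\Sigma=\sum1/z_i$ and $g_i(z)=F_iU(Mz)+(1-F_i)U(z)$. Note that $w_ig_i'(z_i)=1/z_i$.

Choose a partition $E_1,\dots,E_n$ in $\mathcal F_{T/2}$ with $\mathbb P(E_i)=w_i/w$, and apply (3.5) with $F=F_i$ on $E_i$. Let $Q$ be the probability whose density is constant on each $E_i$ and for which $Q(E_i)=1/(z_i\Sigma)$. Its density process is the stochastic exponential of $-\int\vartheta\,dW$, for some $\vartheta$ that vanishes after $T/2$.

The claims $H^s=\sum_it_i(s)z_i\mathbf 1_{E_i}$ are finite in number, and $\mathbb E_Q[H^s]\le b/\Sigma$. By martingale representation, $\mathbb E_Q[H^s|\mathcal F_t]/\mathbb E_Q[H^s]$ is the stochastic exponential of $\int\psi^s(dW+\vartheta\,dt)$ for some $\psi^s$. The processes $\vartheta$ and $\psi^s$ are a.s. square integrable on $[0,T]$, since the martingales concerned are continuous and bounded away from zero. Define

$$\sigma=1+\delta^{-1}\max_s|\psi^s|,\qquad\mu=\vartheta\sigma .$$

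The proportion $\pi=\psi^\xi/\sigma$ is at least $-\delta$, and $(b/\Sigma)\,\mathcal E_T(\pi)\ge H^\xi$. Hence

$$w\,V(b/\Sigma)\ge\sum_iw_ig_i(z_i)+\sum_i\Delta_i.\tag{3.6}$$

Now let $\pi$ be a warned strategy with capital $y$. The variable $\mathcal E_{T/2}(\pi)$ is $\mathcal F_{T/2}$-measurable and has $Q$-expectation at most 1. So the numbers $z_i'=y\,\mathbb E[\mathcal E_{T/2}(\pi)|E_i]$ satisfy $\sum z_i'/z_i\le y\Sigma$.

After $T/2$ the drift vanishes, so $\mathcal E(\pi)$ is a $\mathbb G^L$-supermartingale there. Moreover $M_\xi$ is $\mathcal G^L_{T/2}$-measurable. We apply Jensen's inequality given $\mathcal G^L_{T/2}$, integrate out $\xi$, and apply Jensen's inequality on each $E_i$. This bounds the expected utility by $w^{-1}\sum w_ig_i(z_i')$. The tangent inequality for $g_i$ at $z_i$ then gives

$$w\,\underline V(y)\le\sum_iw_ig_i(z_i)+y\Sigma-n.$$

In particular $u\le\underline V$ is finite. Comparing with (3.6), we get $V(b/\Sigma)>\underline V(n/\Sigma)$. □

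## 4 Computing the premium

### 4.1 Power utility

**Theorem 4.1.** *Let $U(z)=z^p/p$ with $p<1$, $p\ne0$, and let $c_p$ be given by (1.1). Under Assumption 2.1, $C_U=c_p$. More precisely:*

1. *In every market, $V(x)\le\underline V(c_px)$ for all $x>0$.*
2. *For all constants $\mu\ge0$ and $\sigma>0$, there is an intensity such that, with a standard exponential barrier, $V(x)=\underline V(c_px)$ for all $x>0$.*

PROOF: Put $r=1/(1-p)$, $q=r-1=pr$ and $m=M^p-1$, and let

$$f_s=M_s^p=1+m\mathbf 1_{s\le F},\qquad\bar f=\int_0^1f_s\,ds=1+mF.$$

Define positive constants $\beta$ and $I$ and a function $\eta$ by

$$\beta^q=\int_0^1(1+ms)^qds=\frac{(1+m)^r-1}{rm},\qquad I=\int_0^1\frac{ds}{1+ms},\qquad\eta(s)=\frac\beta{1+ms}.$$

Then $I=A(p)^{-p}$ and $\beta=A(q)A(p)^{p-1}$, so $\int_0^1\eta=\beta I=c_p$. The function $\eta^{-q}$ is a probability density on $[0,1]$. It is chosen so that, whatever the value of $F$,

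$$\int_0^1\eta(s)^{-q}f_s^r\,ds=1+\big((1+m)^r-1\big)\int_0^F\eta(s)^{-q}ds=\bar f^{\,r}.\tag{4.1}$$

*Proof of 1.* Apply Lemma 3.2 with this $\eta$. Here $\zeta=\bar f\,Y^{p-1}$. For either sign of $p$ and all $f,z,a>0$, maximizing over $z$ shows that

$$fU(z)\le az+q^{-1}f^ra^{-q}.$$

Take $f=f_s$, $z=X^s$ and $a=\eta(s)\zeta$, and integrate in $s$. By (4.1) and the identity $\bar f^{\,r}\zeta^{-q}=\zeta Y$,

$$\int_0^1U(X^sM_s)\,ds\le\zeta\int_0^1\eta(s)X^s\,ds+q^{-1}\zeta Y.$$

Since $1+1/q=1/p$, the inequalities (3.3), (3.4) and (3.2) give

$$V(x)-\varepsilon\le p^{-1}\mathbb E[\zeta Y]=\mathbb E[\bar f\,U(Y)]\le\underline V(c_px).$$

Let $\varepsilon$ tend to 0.

*Proof of 2.* We use Merton's portfolio as numéraire. Let

$$\hat\pi=r\mu/\sigma^2\ge0,\qquad\Gamma=\mathbb E[\mathcal E_T(\hat\pi)^p],\qquad d\tilde{\mathbb P}=\Gamma^{-1}\mathcal E_T(\hat\pi)^p\,d\mathbb P.$$

Under $\tilde{\mathbb P}$, the process $\tilde W_t=W_t-q\vartheta t$ is a Brownian motion independent of $L$, and the law of $L$ is unchanged. For any strategy, Itô's formula shows that $N=\mathcal E(\pi)/\mathcal E(\hat\pi)$ satisfies $dN=N(\pi-\hat\pi)\sigma\,d\tilde W$. In the model (3.5), the expected utility from capital $x$ is $\Gamma\,\tilde{\mathbb E}[f_\xi U(xN_T)]$.

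The function $h(s)=\big((1+m)/(1+ms)\big)^r$ is continuous and strictly monotone, from $(1+m)^r$ at 0 to $1$ at 1. We can therefore choose $F\in(0,1)$ as a monotone function of $\tilde W_{T/2}$ such that

$$\tilde{\mathbb E}[f_s^r]=1+\big((1+m)^r-1\big)\tilde{\mathbb P}(F\ge s)=h(s),\qquad s\in[0,1].$$

We take this function increasing if $p>0$ and decreasing if $p<0$. In both cases $f_s$ is a nondecreasing function of $\tilde W_{T/2}$.

Consider first the insider. The martingale $\tilde{\mathbb E}[f_s^r|\mathcal F_t]/h(s)$ is continuous and bounded away from zero. For $t<T/2$ it has the form $G_s(t,\tilde W_t)$, where $G_s(t,\cdot)$ is smooth and nondecreasing. On $\{\xi=s\}$ it is the process $N$ of the proportion

$$\pi_t=\hat\pi+\sigma^{-1}\partial_w\log G_\xi(t,\tilde W_t)\,\mathbf 1_{t<T/2}\ \ge0 .$$

Since $1+rp=r$, this strategy gives

$$V(x)\ge\Gamma\,U(x)\int_0^1h(s)^{1-p}ds=\Gamma\,U(x)\,(1+m)I.\tag{4.2}$$

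For a warned strategy, $N$ is a $(\mathbb G^L,\tilde{\mathbb P})$-supermartingale and $N_{T/2}$ is $\mathcal F_{T/2}$-measurable. Jensen's inequality, followed by Hölder's inequality (reversed if $p<0$), gives

$$\tilde{\mathbb E}[f_\xi U(yN_T)]\le\tilde{\mathbb E}[\bar f\,U(yN_{T/2})]\le U(y)\,\big(\tilde{\mathbb E}[\bar f^{\,r}]\big)^{1-p}.$$

By (4.1), $\tilde{\mathbb E}[\bar f^{\,r}]=\int_0^1\eta^{-q}h\,ds=\beta^{-q}(1+m)^rI$. Its $(1-p)$-th power is $c_p^{-p}(1+m)I$. With $y=c_px$, comparison with (4.2) yields $\underline V(c_px)\le V(x)$, and assertion 1 gives equality.

Finally, $\underline V(y)=y^p\underline V(1)$ is strictly increasing. So no constant smaller than $c_p$ satisfies (3.1). □

**Corollary 4.2.** *One has $c_p=c_{p/(p-1)}$ and*

$$\sup_pc_p=\frac{M\log M}{M-1}\le1+\log M,\qquad c_p\sim|p|(1-p)^{(1-p)/p}\log M\quad(M\to\infty).$$

PROOF: The symmetry follows from $A(t)A(-t)=M$. It reduces both claims to $0<p<1$. In that case $\beta\le1+m$, so $c_p\le M^p\log(M^p)/(M^p-1)$. The function $z\log z/(z-1)$ is increasing, which bounds the supremum. The bound is reached in the limit $p\uparrow1$, where $c_p\to M/A(1)$. The equivalent follows from $A(t)\sim M(t\log M)^{-1/t}$ for $t>0$. □

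**Remark 4.3.** The extremal intensity depends on $p$ and $M$. When $p<0$, that is, when relative risk aversion exceeds 1, it makes the default more likely after the asset has fallen. In the example, the insider sells short only at the default itself.

### 4.2 General utility

Two quantities govern the general case:

$$D=\sup_{z>0}\frac{U'(z)}{U'(2z)}\in[1,\infty],\qquad\kappa=\sup_{z>0}\Big|\log\frac{\phi(Mz)}{\phi(z)}\Big|.$$

The constant $D$ depends only on $U$. It is at most $2^R$ when relative risk aversion is at most $R$. Since $D^{-\lceil\log_2M\rceil}\le U'(Mz)/U'(z)\le1$, we have

$$\kappa\le\max\big(\log M,\ \lceil\log_2M\rceil\log D\big).\tag{4.3}$$

**Theorem 4.4.** *Under Assumption 2.1, the following holds for every utility $U$ and every $\delta>0$.*

1. *If $D<\infty$, then*
$$\frac{\kappa}{16\log(3D)}\le C_U\le1+2\kappa .$$
*In particular $C_U=O(\log M)$ as $M\to\infty$.*
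2. *If $D=\infty$, then $C_U=M$.*

PROOF: *Upper bound in 1.* Let $\eta_0(s)=\big(s+(1-s)e^{-\kappa}\big)^{-1}\ge1$ and $\eta(s)=\max(\eta_0(s),\eta_0(1-s))$. The integral of $\eta_0$ is $\kappa/(1-e^{-\kappa})$, read as 1 if $\kappa=0$, and is at most $1+\kappa$. Hence

$$c:=\int_0^1\eta\le2\int_0^1\eta_0-1\le1+2\kappa.$$

Apply Lemma 3.2 with this $\eta$. The quantity $M_sU'(YM_s)$ equals $a_1=MU'(MY)$ for $s\le F$ and $a_0=U'(Y)$ for $s>F$. We have $\zeta=Fa_1+(1-F)a_0$ and $e^{-\kappa}\le a_1/a_0\le e^\kappa$. If $s\le F$, then

$$\zeta\ge a_1\big(F+(1-F)e^{-\kappa}\big)\ge a_1/\eta_0(s).$$

If $s>F$, then likewise $\zeta\ge a_0/\eta_0(1-s)$. Thus $M_sU'(YM_s)\le\eta(s)\zeta$ for all $s$. By concavity,

$$\int_0^1\big[U(X^sM_s)-U(YM_s)\big]ds\le\int_0^1M_sU'(YM_s)(X^s-Y)\,ds\le\zeta\int_0^1\eta(s)X^s\,ds-\zeta Y .$$

The right side has nonpositive expectation by (3.4). Then (3.3) and (3.2) give $V(x)\le\underline V(cx)+\varepsilon$ for every $\varepsilon>0$. The logarithmic order follows from (4.3).

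*Lower bound in 1.* Let $K=9D$, and suppose that the integer $n\ge1$ satisfies $(KD)^{n+1}\le e^\kappa$. We show that $C_U\ge n/6$.

By the definition of $\kappa$, there are $z>0$ and a labelling $\{z^+,z^-\}=\{z,Mz\}$ such that

$$\phi(z^+)>8(KD)^n\phi(z^-).\tag{4.4}$$

In Lemma 3.3, take all $z_i$ equal to $z$. Take $F_i=K^{-i}$ if $z^+=Mz$, and $F_i=1-K^{-i}$ otherwise. The intervals $J_i=\{s:zM_{i,s}=z^+\}$ decrease with $i$ and have length $K^{-i}$. By (4.4),

$$\frac{K^i}{2\phi(z^+)}\le w_i\le\frac{K^i}{\phi(z^+)}.$$

Let $j(s)$ be the number of intervals $J_i$ that contain $s$, and put $t_i(s)=2^{1-|i-j(s)|}$. Then $\sum_it_i\le6$. For $a>0$ and integers $k\ge0$, concavity and the definition of $D$ give

$$U(2a)-U(a)\ge\phi(a)/D,\qquad U(a)-U(2^{-k}a)\le D^k\phi(a).$$

We split $\Delta_i$ according to the value of $j$.

- The set $\{j=i\}$ lies in $J_i$ and has length at least $K^{-i}/2$. It contributes at least $1/(4D)$.
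- For $k\ge1$, the set $\{j=i+k\}$ lies in $J_i$ and has length at most $K^{-i-k}$. Together these sets contribute at least $-\sum_{k\ge1}K^{-k}D^{k-1}=-1/(8D)$.
- On $\{j<i\}$ we have $zM_{i,s}=z^-$ and $t_i\ge2^{1-n}$. This set contributes at least $-K^nD^{n-1}\phi(z^-)/\phi(z^+)>-1/(8D)$.

So every $\Delta_i$ is positive, and $C_U\ge n/6$.

Now put $k_0=\kappa/\log(9D^2)$. The claim is that $C_U\ge k_0/8$, which is trivial if $k_0\le8$. If $k_0>8$, take $n=\lfloor k_0\rfloor-1\ge3k_0/4$.

*Proof of 2.* Fix $\theta\in(1/M,1)$ and $n\ge2$. We have

$$\inf_{z>0}\frac{U'(\theta Mz)}{U'(z)}=0,\tag{4.5}$$

because $\theta M>1$ and a positive lower bound could be iterated to give $D<\infty$.

We apply Lemma 3.3 with $F_1<\dots<F_n<F_{n+1}=1$, to be chosen. Let $t_1\equiv2$. For $i\ge2$, let $t_i=1$ on $(F_i,F_{i+1}]$ and $t_i=\theta$ elsewhere. These intervals are disjoint, so $\sum_it_i\le3+n\theta$.

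Take $z_1=1$, $F_1=1/2$ and $F_2=3/4$. This fixes $\Delta_1>0$. For $i\ge2$, concavity and the bound $w_i\le1/((1-F_i)\phi(z_i))$ give

$$\begin{aligned}-\Delta_i&=w_iF_i\big[U(Mz_i)-U(\theta Mz_i)\big]+w_i(1-F_{i+1})\big[U(z_i)-U(\theta z_i)\big]\\
&\le\frac M{1-F_i}\,\frac{U'(\theta Mz_i)}{U'(z_i)}+w_i(1-F_{i+1})\big[U(z_i)-U(\theta z_i)\big].\end{aligned}$$

We choose the remaining parameters by induction. Given $F_i$, use (4.5) to pick $z_i$ so that the first term is less than $\Delta_1/(2n)$. This determines $w_i$. If $i<n$, pick $F_{i+1}\in(F_i,1)$ so that the second term is also less than $\Delta_1/(2n)$. If $i=n$, the second term vanishes.

Then $\sum_i\Delta_i>0$, so $C_U\ge n/(3+n\theta)$. Letting $n\to\infty$ and then $\theta\downarrow1/M$ gives $C_U\ge M$. □

**Corollary 4.5.** *Under Assumption 2.1, the premium stays bounded as $\delta\to\infty$ if and only if $zU'(z)$ is bounded above and away from zero. For $U=\log$ it equals 1.*

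PROOF: We have $\sup_M\kappa=\log(\sup\phi/\inf\phi)$, and $D<\infty$ whenever this quantity is finite. Both claims now follow from Theorem 4.4. □

**Remark 4.6.** The second case includes $U(z)=-e^{-z}$ on positive wealth. It also includes utilities that satisfy the Inada conditions of [9], such as the one with $U'(z)=e^{-z}/z$.

In the construction, $z_i$ acts as a target for scenario $i$, beyond which marginal utility collapses. The insider funds only a fraction $\theta$ of most targets and lets the default supply the rest. She knows the one scenario in which it matters that the default will not occur. The warned investor does not know which scenario this is, and has to fund them all. The drift and volatility of these markets are random, and the initial capital is chosen together with the market.

## 5 Change of regime, random loss and dependent barrier

We now take the full model of [9]. The coefficients are $(\mu,\sigma)$ before the default and $(\mu^1(\tau),\sigma^1(\tau))$ afterwards, with the same pathwise integrability. The loss is $\gamma_\tau$, for an $\mathbb F$-predictable process $(\gamma_t)$ with values in $(0,1)$. The short-selling limit applies only on $[0,\tau]$. We write $V^*$ and $\underline V^*$ for the two values.

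**Proposition 5.1.** *Suppose that $\gamma\le\gamma_t\le\bar\gamma<1$, and that $|\mu/\sigma|$ and $|\mu^1/\sigma^1|$ are bounded by a constant $\bar\vartheta$. Suppose also that $z^RU'(z)$ is nonincreasing for some $R\in(0,1)$. Let $c$ satisfy (3.1), and put*

$$c^*=e^{\bar\vartheta^2T/R}\,(\bar\gamma/\gamma)\,c.$$

1. *If $L$ is independent of $\mathcal F_T$, then $V^*(x)\le\underline V^*(c^*x)$.*
2. *Let $U(z)=z^p/p$. Suppose that $L$ is independent of $\mathcal F_T$ under a probability $\mathbb P^0$ that agrees with $\mathbb P$ on $\mathcal F_T$, and that $a\le d\mathbb P/d\mathbb P^0\le b$ for positive constants $a,b$. Then $V^*(x)\le\underline V^*\big((b/a)^{1/|p|}c^*x\big)$.*

One may take $c=c_p$ for power utility, and $c=1+2\kappa$ whenever $D<\infty$. The additional factors do not depend on $\delta$ or on the intensity. The hypothesis of assertion 2 is the density hypothesis of [9], in the form given by Grorud and Pontier [8], with a density bounded above and below.

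PROOF: 1. Let $B=\exp(\bar\vartheta^2T/(2R))$ and $\alpha=1-R$. Let $X$ be a wealth process, either in the present model or in the model of Assumption 2.1 with the same $(\mu,\sigma,\lambda,L)$. After the default, the drift rate of $X^\alpha$ is at most $\alpha\bar\vartheta^2/(2R)$, by Itô's formula. Therefore

$$\mathbb E[X_T^\alpha\mid\mathcal G^L_{\tau\wedge T}]\le(BX_{\tau\wedge T})^\alpha.$$

By assumption, $U(z)$ is an increasing concave function of $z^\alpha$. Jensen's inequality gives

$$\mathbb E[U(X_T)]\le\mathbb E[U(BX_{\tau\wedge T})].\tag{5.1}$$

The same argument in the default-free market shows that $u(x)\le U(Bx)<\infty$.

Given a strategy $\pi$ in either model, the strategy $\pi\mathbf 1_{t<\tau}-\delta\mathbf 1_{t=\tau}$ is admissible in both. It is a warned strategy if $\pi$ is. Since $M\le1+\delta\gamma_t\le(\bar\gamma/\gamma)M$, (5.1) yields

$$V^*(x)\le V(B\bar\gamma x/\gamma),\qquad\underline V(y)\le\underline V^*(By).$$

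We conclude by (3.1).

2. Strategies and wealth processes are the same under $\mathbb P$ and $\mathbb P^0$. For each of them,

$$a\,\mathbb E^0[X_T^p]\le\mathbb E[X_T^p]\le b\,\mathbb E^0[X_T^p].$$

Apply assertion 1 under $\mathbb P^0$ and use homogeneity in the initial capital. □

The lower bound on the loss cannot be removed: without it, the premium can grow like a power of $\delta$.

**Proposition 5.2.** *Let $U(z)=z^p/p$ with $0<p<1$. There is a model with zero drift, no change of coefficients, an independent barrier and a loss $0<\gamma_t\le\gamma$, in which $V^*(x)\le\underline V^*(cx)$ implies $c\ge\frac12\,6^{-1/p}M^p$.*

PROOF: Let $n=\lceil M^p\rceil$, and let $E_1,\dots,E_n\in\mathcal F_{T/2}$ be a partition into equally likely events. Take $L$ uniform on $(0,1)$ and $\lambda_t=\frac2T\mathbf 1_{t>T/2}$, so that $\tau=T(1+L)/2$. Divide $(T/2,T]$ into $n$ equal intervals $J_i$. Put $\gamma_t=\gamma$ on $\bigcup_iE_i\times J_i$ and $\gamma_t=\min(\gamma,1/\delta)$ elsewhere.

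Choose $\sigma$ as in Lemma 3.3, with $Q=\mathbb P$, so that each claim $\frac x2(1+n\mathbf 1_{E_i})$ can be replicated from $x$ within the limit. The insider replicates the $i$-th claim when $\tau\in J_i$. Since $M^p\ge n/2$,

$$V^*(x)\ge n^{-1}U(xnM/2)\ge\tfrac12U(xn/2).$$

On the other hand, $\mathbb E[(1+\delta\gamma_\tau)^p\mid\mathcal F_{T/2}]\le M^p/n+2^p\le3$. The Jensen argument of Lemma 3.3 gives $\underline V^*(y)\le3U(y)$. Hence $c^p\ge(n/2)^p/6$. □

## 6 Numerical illustrations

The table gives the premium $C_U$ under Assumption 2.1, rounded from (1.1), Corollary 4.2 and Theorem 4.4.

| Utility | $M=1.1$ | $M=2$ | $M=10$ | $M=100$ |
|---|---|---|---|---|
| logarithmic | 1 | 1 | 1 | 1 |
| $p=1/2$ or $p=-1$ | 1.0002 | 1.010 | 1.108 | 1.407 |
| $p=0.8$ or $p=-4$ | 1.0012 | 1.061 | 1.528 | 2.543 |
| supremum over $p$ | 1.0484 | 1.386 | 2.558 | 4.652 |
| exponential | 1.1 | 2 | 10 | 100 |

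The values $p=0.8$, $\gamma=0.2$ and $\delta=0.5$, which appear in the simulations of [9], give $M=1.1$. The default then raises the wealth of either informed agent by 10%. Without the change of regime used in those simulations, knowing the barrier from the start is worth less than a further 0.13% of capital, whatever the drift, volatility and intensity. With exponential utility and the same $\gamma$ and $\delta$, it can be worth arbitrarily close to a further 10%.
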